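# Inventory Routing under the Service Violation Index without Decision Rules

Claude

*Autonomous unpublished manuscript*

We study the distributionally robust inventory routing problem in which routes are fixed in advance, excess demand is backlogged, and deliveries adapt to past observations so as to minimize the Service Violation Index with a piecewise linear utility. The existing solution restricts deliveries to linear decision rules. We show that no restriction is needed. For ambiguity sets defined by finitely many polytopes and convex piecewise linear moment constraints, the problem over all nonanticipative policies is equivalent to a mixed-integer linear program of polynomial size. Its only integer variables describe the routes, so for given routes it is a linear program. The reason is that feasibility can be checked on two sample paths at a time. An optimal policy orders up to an explicit history-dependent level. We give an instance in which the optimal index is finite although every linear or lifted linear decision rule is infeasible. Our formulation requires a separate delivery limit for each retailer: with a pooled vehicle capacity, the problem is coNP-hard even for two periods and given routes.

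*Key words:* inventory routing, distributionally robust optimization, multistage optimization, decision rule, service level

## 1. Introduction

In the inventory routing problem (IRP), a supplier decides when to visit its retailers and how much to deliver to each. Cui et al. (2023) proposed a service-level version with ambiguous demand distributions. Each retailer has a window of acceptable inventory levels in each period, and the supplier minimizes the *Service Violation Index* (SVI), which measures the risk of leaving these windows. Routes are chosen in advance, and delivery quantities react to demand.

Optimization over policies is intractable in general (Ben-Tal et al. 2004), so Cui et al. restrict deliveries to scenario-wise affine functions of past demand. Richer approximations are available, including lifted, event-wise and piecewise affine rules (Bertsimas et al. 2019, Chen et al. 2020, Thomä et al. 2024). The recent cyclic model of Jia et al. (2026) also prescribes a policy class. We ask whether the SVI model needs such a restriction at all.

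One route to exactness is to prove that a decision rule is optimal. Bertsimas et al. (2010) and Iancu et al. (2013) did so for scalar multistage systems with a minimax cost. Long et al. (2024) and Georghiou et al. (2026) did so for classes of two-stage distributionally robust problems. Murthy and Padmanabhan (2026) treat multistage problems with affine rewards and an adversary who acts period by period. In the SVI model this route is closed for linear and lifted rules, as Section 5 shows.

A second route is dynamic programming. It requires ambiguity that decomposes over time, as with martingale demand (Xin and Goldberg 2022, Leng et al. 2026) or nested distances (Gao et al. 2024). Even for moment constraints, the recursive and non-recursive problems can differ (Xin and Goldberg 2021). In the SVI model, moreover, every retailer and every period has its own worst-case distribution.

We turn this last feature to advantage. Each risk constraint involves a single inventory level, so its dual confines that level to an interval that depends on the sample path. A policy must keep cumulative deliveries inside these intervals. We show that this is possible exactly when no two sample paths make conflicting demands on their common past. That condition is linear in the dual variables and the routes.

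The ingredients are classical. Duality for moment problems goes back to Isii (1962), and target tubes to Bertsekas and Rhodes (1971). Eliminating adaptive variables by comparing their bounds is the Fourier–Motzkin approach of Zhen et al. (2018), whose output can grow exponentially in general. The safe-dispatch sets of Zhao et al. (2016) and Zou et al. (2018) use related reasoning for hard operating limits in power systems. What we add is that the tube can be *optimized*, jointly with the routes, in a program that is exact for distributionally robust risk constraints. We know of no earlier exact polynomial-size formulation of this model.

Our contributions, under Assumptions 1 and 2 below, are as follows.

- We characterize the attainable risk levels by conditions on pairs of sample paths and construct an optimal order-up-to policy (Theorem 1).
- We obtain an exact mixed-integer linear program of polynomial size (Theorem 2). It covers the ambiguity set of Cui et al., deviation bounds that link periods, and type-1 Wasserstein balls in the $\ell_1$ norm.
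- When the scenario information is given by a layered network, the size is polynomial in the network (Theorem 3). A scenario-wise decision rule can then have exponentially many coefficients.
- We show that lifted rules can have an infinite index when the optimum is finite (Theorem 4). We also show that pooling the vehicle capacity, or replacing the SVI by the worst-case expected total cost, makes the problem coNP-hard (Theorem 5).

Section 2 states the model. Section 3 characterizes feasibility, Section 4 derives the formulations, and Section 5 contains the negative results. Section 6 concludes. All proofs are in the Appendix.

**Notations:** We write $[T]=\{1,\dots,T\}$ and $x^+=\max\{x,0\}$. Vectors are in boldface and are compared componentwise. A function is *polyhedral* if each of its components is given as a finite sum of maxima of finitely many affine functions. An infeasible minimization problem has value $\infty$. In complexity statements all data are rational.

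## 2. Model

### 2.1. Problem statement

There are $N$ retailers and $T$ periods. At the end of period $t$ the supplier observes $\boldsymbol o^t=(s_t,\boldsymbol d^t)\in\mathbb R^{1+N}$, where $s_t$ is a scenario and $\boldsymbol d^t$ is the demand vector.

An *outcome* is a pair $\omega=(w,\boldsymbol o)$. Here $w$ is a label from a finite set $\mathcal W$, and $\boldsymbol o=(\boldsymbol o^1,\dots,\boldsymbol o^T)$ lies in a nonempty polytope $\mathcal O_w$. The label itself is not observed. Let $\Omega$ be the set of outcomes. We write $\omega\sim_r\omega'$ if the two outcomes have the same observations in all periods before $r$.

Before period 1, the supplier chooses delivery limits $\boldsymbol c=(c_n^t)$ from a set $\mathcal C\subseteq\mathbb R_+^{NT}$ given by a mixed-binary linear formulation. In Cui et al., $c_n^t=My_n^t$, where $y_n^t\in\{0,1\}$ indicates a visit and each period's tour must respect a transportation budget. Such tour constraints have formulations of polynomial size (Miller et al. 1960). The set $\mathcal C$ can also describe a vehicle of capacity $C$ that is divided among the retailers in advance, through $0\le c_n^t\le My_n^t$ and $\sum_n c_n^t\le C$.

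A *policy* consists of deliveries $q_n^t$ that are Borel functions of $(\boldsymbol o^1,\dots,\boldsymbol o^{t-1})$. The ending inventory is
$$x_n^t=Q_n^t-D_n^t,\qquad Q_n^t=\sum_{i\le t}q_n^i,\qquad D_n^t=\sum_{i\le t}d_n^i. \tag{1}$$
Its violation of the window $[\underline\tau_n^t,\overline\tau_n^t]$ is $v_n^t(x)=\max\{x-\overline\tau_n^t,\ \underline\tau_n^t-x\}$.

### 2.2. Ambiguity set

**Assumption 1.** *The ambiguity set is nonempty and has the form*
$$\mathcal P=\{\mathbb P\text{ on }\Omega:\ \mathbb E_{\mathbb P}[\boldsymbol G(\omega)]\le\boldsymbol 0\}, \tag{2}$$
*where $\boldsymbol G:\Omega\to\mathbb R^J$ and each $\boldsymbol G(w,\cdot)$ is polyhedral.*

**Example 1 (Scenario-based set of Cui et al.).** The labels are the scenario paths. The polytope $\mathcal O_w$ fixes the scenarios and confines each $\boldsymbol d^t$ to a box that depends on $s_t$. The vector of path probabilities lies in a polyhedron $\Xi$. Conditional on $s_t=s$, and for given sets $\mathcal N_h\subseteq[N]$,
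$$\mathbb E[\boldsymbol d^t]=\boldsymbol\mu^{t,s},\qquad \mathbb E|\boldsymbol d^t-\boldsymbol\mu^{t,s}|\le\boldsymbol\sigma^{t,s},\qquad \mathbb E\Big|\sum_{n\in\mathcal N_h}\frac{d_n^t-\mu_n^{t,s}}{\sigma_n^{t,s}}\Big|\le\epsilon_h^{t,s}. \tag{3}$$
Moving all terms to the left and multiplying by the indicator of $\{s_t=s\}$ gives the form (2). The inequalities of $\Xi$ give components of $\boldsymbol G$ that depend only on $w$. Conditioning (3) on the entire scenario path also gives the form (2).

**Example 2 (Information that links periods).** Bounds such as $\mathbb E|D_n^t-m|\le\sigma$ have the form (2), and $\mathcal O_w$ need not be a product over periods. For a Wasserstein ball around demand paths $\hat{\boldsymbol d}_1,\dots,\hat{\boldsymbol d}_W$, take a common support polytope and $\mathcal W=[W]$. Give each label probability $1/W$ and require $\mathbb E\|\boldsymbol d-\hat{\boldsymbol d}_w\|_1\le\theta$, as in Chen et al. (2020). Since $w$ is unobserved, a policy cannot depend on the sample index.

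### 2.3. Model for IRP

**Assumption 2.** *The utility is $u(x)=\max_{k\in[K]}\{a_kx+b_k\}$, with all $a_k\ge0$, $u(0)=0$ and $1\in\partial u(0)$.*

For a given $\epsilon>0$, the fully adaptive problem is
$$\begin{aligned}Z^*=\inf\ &\sum_{t\in[T]}\sum_{n\in[N]}\alpha_n^t\\ \text{s.t. }&\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\max_{k\in[K]}\{a_kv_n^t(x_n^t)+b_k\alpha_n^t\}\Big]\le0&&\forall n,t&&\text{(a)}\\ &0\le q_n^t(\omega)\le c_n^t&&\forall n,t,\omega&&\text{(b)}\\ &\alpha_n^t\ge\epsilon\ \ \forall n,t,\qquad\boldsymbol c\in\mathcal C.\end{aligned}\tag{4}$$
The infimum is over $\boldsymbol\alpha$, $\boldsymbol c$ and all policies. With Example 1, this is the model of Cui et al. with their decision rule constraint removed.

## 3. Two-path conditions and optimal policies

Once $\boldsymbol c$ is fixed, Problem (4) separates by retailer. We therefore fix a retailer and drop the index $n$. Its deliveries may still depend on the demands of all retailers.

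Let $\mathcal K=\{k:a_k>0\}$, which is nonempty by Assumption 2, and write $c(r,t]=\sum_{i=r+1}^tc^i$. For multipliers $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^T\in\mathbb R_+^J$ and $k\in\mathcal K$, define
$$\theta_k^t(\omega)=\frac{(\boldsymbol\lambda^t)^\top\boldsymbol G(\omega)-b_k\alpha^t}{a_k},\qquad L_k^t=D^t+\underline\tau^t-\theta_k^t,\qquad U_k^t=D^t+\overline\tau^t+\theta_k^t. \tag{5}$$
The interval $[L_k^t(\omega),U_k^t(\omega)]$ is the window expressed in cumulative deliveries and adjusted by a path-dependent allowance. Consider the conditions
$$\begin{aligned}&(\boldsymbol\lambda^t)^\top\boldsymbol G(\omega)\ge b_k\alpha^t&&\forall t,\ k\notin\mathcal K,\ \omega,&&\text{(a)}\\ &L_k^t(\omega)\le c(0,t],\qquad U_k^t(\omega)\ge0&&\forall t,\ k\in\mathcal K,\ \omega,&&\text{(b)}\\ &L_k^t(\omega)-U_{k'}^{t'}(\omega')\le c(r,t]&&\forall t,t',\ r\in[\min\{t,t'\}],\ k,k'\in\mathcal K,\ \omega\sim_r\omega'.&&\text{(c)}\end{aligned}\tag{6}$$
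Condition (6c) concerns two outcomes that look identical when the delivery of period $r$ is chosen. The stock that must have arrived by then to serve the first cannot exceed what the second will tolerate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\boldsymbol\alpha\in\mathbb R^T$ and $\boldsymbol c\in\mathbb R_+^T$. A policy satisfying (4a) and (4b) exists if and only if some $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^T\in\mathbb R_+^J$ satisfy (6). In that case one such policy is $Q^t=\max\{0,R^1,\dots,R^t\}$, where*
$$R^r(\omega)=\max\big\{L_k^t(\omega')-c(r,t]\ :\ t\ge r,\ k\in\mathcal K,\ \omega'\sim_r\omega\big\}. \tag{7}$$

No Slater condition is required, and the policies in the necessity direction may be discontinuous.

The policy (7) delivers $q^r=(S^r-x^{r-1})^+$, where $S^r=R^r-D^{r-1}$ and $x^0=D^0=0$. It is thus an order-up-to policy that delivers nothing when the stock already exceeds the level $S^r$. In Example 1 we can write $\boldsymbol G(\omega)=\boldsymbol g^0(w)+\sum_i\boldsymbol g^i(\boldsymbol o^i)$, and the level takes a simple form.

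**Proposition 1.** *In Example 1, with (3) conditioned on $s_t$, there are numbers $\kappa_{t,k}^r$ depending only on $(s_1,\dots,s_{r-1})$ such that*
$$S^r=\max_{t\ge r,\ k\in\mathcal K}\Big\{\kappa_{t,k}^r-\frac1{a_k}\sum_{i<r}(\boldsymbol\lambda^t)^\top\boldsymbol g^i(\boldsymbol o^i)\Big\}. \tag{8}$$

The supplier therefore needs only its inventory, the scenario history and $T$ running totals. The characterization also shows that few sample paths determine the optimal value.

**Corollary 1.** *For a fixed retailer and fixed $\boldsymbol c$, there is a set of at most $2T(J+1)+2$ outcomes such that restricting the policy and the distributions in $\mathcal P$ to this set leaves the optimal value unchanged.*

## 4. Exact formulations

### 4.1. Listed scenarios

Every inequality in (6) is linear in $(\boldsymbol\alpha,\boldsymbol\lambda,\boldsymbol c)$. It remains to remove the quantifiers over outcomes. For fixed labels $w,w'$, condition (6c) says that
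$$\min\Big\{\frac{(\boldsymbol\lambda^t)^\top\boldsymbol\gamma}{a_k}+\frac{(\boldsymbol\lambda^{t'})^\top\boldsymbol\gamma'}{a_{k'}}-D^t(\boldsymbol o)+D^{t'}(\boldsymbol o')\Big\}\ \ge\ \beta, \tag{9}$$
where
$$\beta=\underline\tau^t-\overline\tau^{t'}+\frac{b_k\alpha^t}{a_k}+\frac{b_{k'}\alpha^{t'}}{a_{k'}}-c(r,t].$$
The minimum is over $\boldsymbol o\in\mathcal O_w$ and $\boldsymbol o'\in\mathcal O_{w'}$ that agree before period $r$, and over $\boldsymbol\gamma\ge\boldsymbol G(w,\boldsymbol o)$ and $\boldsymbol\gamma'\ge\boldsymbol G(w',\boldsymbol o')$.

With one auxiliary variable for each maximum in $\boldsymbol G$, this is a linear program $\min\{\boldsymbol\varphi(\boldsymbol\lambda)^\top\boldsymbol z:\boldsymbol A\boldsymbol z\ge\boldsymbol h\}$. Here $\boldsymbol A$ and $\boldsymbol h$ are data, and $\boldsymbol\varphi$ is affine. If the program is infeasible, we omit the constraint. Otherwise we replace (9) by
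$$\boldsymbol A^\top\boldsymbol\nu=\boldsymbol\varphi(\boldsymbol\lambda),\qquad\boldsymbol h^\top\boldsymbol\nu\ge\beta,\qquad\boldsymbol\nu\ge\boldsymbol 0. \tag{10}$$
Conditions (6a) and (6b) are treated in the same way, with a single outcome.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with every $\mathcal O_w$ and $\boldsymbol G(w,\cdot)$ listed in the input.*

1. *$Z^*$ is the optimal value of a mixed-integer linear program that can be constructed in polynomial time. Its only integer variables are those of $\mathcal C$.*
2. *If $Z^*<\infty$, the infimum is attained by a policy of the form (7). Given a solution of the program, each delivery can be computed in polynomial time from the observations.*
3. *For given $\boldsymbol c$, the program is a linear program, so Problem (4) is solvable in polynomial time.*

Condition (6c) contributes at most $T^3K^2|\mathcal W|^2$ blocks (10) per retailer. The linear decision rule needs $O(TK|\mathcal W|)$ blocks, so exactness costs a polynomial factor.

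### 4.2. Scenario networks

In Example 1, the number of scenario paths grows exponentially with $T$. It is not always necessary to list them.

**Definition 1.** *A scenario network is a directed graph with layers $0,\dots,T$, a single node in layer 0, and arcs from each layer to the next. Each arc $e$ carries a nonempty polytope $\mathcal O_e\subset\mathbb R^{1+N}$ and a polyhedral function $\boldsymbol g_e$. The labels are the paths $w=(e_1,\dots,e_T)$, with $\mathcal O_w=\prod_i\mathcal O_{e_i}$ and $\boldsymbol G(w,\boldsymbol o)=\sum_i\boldsymbol g_{e_i}(\boldsymbol o^i)$.*

For instance, suppose that (3) is conditioned on $s_t$ and that $\Xi$ is given by linear constraints on the probabilities $\mathbb P(s_{t-1}=s,\,s_t=s')$. These include prescribed frequencies of scenarios and of one-step transitions. Example 1 is then a network with one node for each period and scenario value.

**Theorem 3.** *The conclusions of Theorem 2 remain true when the input describes $\Omega$ and $\boldsymbol G$ by a scenario network.*

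With $S$ scenario values per period, a scenario-wise rule has $S^{T-1}$ coefficient vectors for each retailer's last delivery. In the case just described, the exact formulation is polynomial in $S$ and $T$.

## 5. Comparison with decision rules and limits of tractability

### 5.1. Lifted decision rules

In Example 1, call a policy a *lifted rule* if each delivery is affine in the past demands and in the past values of all absolute deviations appearing in (3). Its coefficients may depend on the scenario history. This class contains the rule of Cui et al. It also contains the lifted rules of Bertsimas et al. (2019) and Chen et al. (2020), evaluated at the smallest values of their auxiliary variables.

The level (8) is a maximum of lifted rules. The next result shows that optimal deliveries cannot always be written as a single one.

**Theorem 4.** *There is an instance of Example 1 with $N=T=3$, one scenario and $u(x)=\max\{-1,x\}$, in which $Z^*<\infty$ but no lifted rule is feasible.*

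This is the utility used in the experiments of Cui et al. The failure persists when the windows of the instance are widened slightly.

### 5.2. Coupling the retailers

Theorem 1 uses the fact that every constraint concerns a single retailer. Two natural ways of giving this up lead to hard problems.

**Theorem 5.** *Consider Example 1 with one scenario, a single set $\mathcal N_1=[N]$, and all retailers visited in every period.*

1. *If the pooled capacity constraints $\sum_nq_n^t(\omega)\le C$ are added, deciding whether $Z^*<\infty$ is coNP-hard. This holds already for $T=2$ and $u(x)=\max\{-1,x\}$.*
2. *Deciding whether some deliveries achieve $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\sum_n|x_n^1|\big]\le\Gamma$ is coNP-hard, already for $T=1$.*

*Hence, unless NP = coNP, neither problem has an exact mixed-integer linear formulation that can be constructed in polynomial time.*

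Part 2 concerns the usual expected holding and shortage cost with unit rates. On the same ambiguity sets, Theorem 2 minimizes the SVI in polynomial time. The choice of criterion therefore changes the complexity of the problem.

## 6. Conclusions

With routes chosen in advance, piecewise linear utility and polyhedral distributional information, the SVI model can be solved exactly over all policies. The formulation has polynomial size and no integer variables beyond those of the routes.

Our results are theoretical, and we have not compared running times with those of decision rules. Because (6) has only $T(J+1)$ variables per retailer besides the delivery limits, generating its constraints as needed is a natural implementation to test. It also remains to determine what can be solved exactly when the visits themselves adapt to demand.

## Appendix

### Proof of Theorem 1.

Write $f^t(\omega)=\max_k\{a_kv^t(Q^t(\omega)-D^t(\omega))+b_k\alpha^t\}$. For $k\in\mathcal K$, the $k$th term is at most $(\boldsymbol\lambda^t)^\top\boldsymbol G(\omega)$ exactly when $v^t(x^t(\omega))\le\theta_k^t(\omega)$. Hence
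$$f^t(\omega)\le(\boldsymbol\lambda^t)^\top\boldsymbol G(\omega)\iff\begin{cases}\text{(6a) holds at }(t,\omega),\text{ and}\\ L_k^t(\omega)\le Q^t(\omega)\le U_k^t(\omega)\quad\forall k\in\mathcal K.\end{cases}\tag{11}$$

*Step 1: necessity on a finite set.* Let $\Omega'\subseteq\Omega$ be finite. Consider a policy on $\Omega'$ that satisfies (4b) there and satisfies (4a) for all distributions in $\mathcal P$ supported on $\Omega'$.

Fix $t$, and let $\boldsymbol p\in\mathbb R_+^{\Omega'}$ satisfy $\sum_\omega p_\omega\boldsymbol G(\omega)\le\boldsymbol 0$. Either $\boldsymbol p=\boldsymbol 0$, or $\boldsymbol p$ is a positive multiple of a distribution in $\mathcal P$. In both cases $\sum_\omega p_\omega f^t(\omega)\le0$. By Farkas' lemma, there is $\boldsymbol\lambda^t\ge\boldsymbol 0$ with $f^t\le(\boldsymbol\lambda^t)^\top\boldsymbol G$ on $\Omega'$.

By (11), condition (6a) holds on $\Omega'$. So does (6b), because $0\le Q^t\le c(0,t]$. If $\omega\sim_r\omega'$, then $Q^r(\omega)=Q^r(\omega')$. For $r\le\min\{t,t'\}$ we therefore obtain
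$$L_k^t(\omega)\le Q^t(\omega)\le Q^r(\omega)+c(r,t]=Q^r(\omega')+c(r,t]\le Q^{t'}(\omega')+c(r,t]\le U_{k'}^{t'}(\omega')+c(r,t].$$
Thus (6) holds for all outcomes and pairs in $\Omega'$.

*Step 2: a finite test set.* Cover each $\mathcal O_w$ by finitely many polytopes, called cells, on which $\boldsymbol G(w,\cdot)$ is affine. For two cells $\Delta,\Delta'$, possibly with different labels, and for $r\in[T]$, the set
$$\{(\omega,\omega')\in\Delta\times\Delta':\omega\sim_r\omega'\}$$
is a polytope or is empty. Let $\Omega_0$ contain both components of every vertex of every such polytope. This set is finite. Taking $r=1$ shows that it contains all vertices of all cells.

For any $(\boldsymbol\alpha,\boldsymbol\lambda,\boldsymbol c)$, the inequalities (6a) and (6b) are affine on each cell, and (6c) is affine on each of the above polytopes. So (6) holds on $\Omega$ whenever it holds on $\Omega_0$. Applying Step 1 with $\Omega'=\Omega_0$ proves necessity.

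*Step 3: sufficiency.* Suppose that (6) holds, and define $R^r$ by (7). The maximum is attained by compactness, and it depends only on the observations before period $r$. The superlevel sets of $R^r$ are projections of compact sets, so $R^r$ is Borel. With $Q^0=0$, the differences $q^t=Q^t-Q^{t-1}$ therefore form a nonnegative policy.

We check the delivery limits. By (6b), $R^1\le c^1$, so $q^1\le c^1$. For $r\ge2$, any triple $(t,k,\omega')$ admissible in $R^r(\omega)$ is also admissible in $R^{r-1}(\omega)$. Since $c(r-1,t]=c^r+c(r,t]$, we get
$$R^r\le R^{r-1}+c^r\le Q^{r-1}+c^r.$$
Hence $q^r\le c^r$.

Taking $\omega'=\omega$ in (7) gives $Q^t\ge R^t\ge L_k^t$. Conversely, $U_k^t\ge0$ by (6b), and $U_k^t\ge R^r$ for every $r\le t$ by (6c). Hence $Q^t\le U_k^t$.

Now (11) gives $f^t\le(\boldsymbol\lambda^t)^\top\boldsymbol G$ on $\Omega$. For every $\mathbb P\in\mathcal P$, it follows that $\mathbb E_{\mathbb P}[f^t]\le(\boldsymbol\lambda^t)^\top\mathbb E_{\mathbb P}[\boldsymbol G]\le0$. Q.E.D.

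### Proof of Proposition 1.

Let $\omega'=(w',\boldsymbol o')\sim_r\omega$. In the expression $L_k^t(\omega')-c(r,t]-D^{r-1}(\omega)$, the demands before period $r$ cancel, except in the term
$$-\frac1{a_k}\sum_{i<r}(\boldsymbol\lambda^t)^\top\boldsymbol g^i(\boldsymbol o^i).$$
The remaining terms depend only on $w'$ and $\boldsymbol o'^r,\dots,\boldsymbol o'^T$. These range over the scenario paths that extend $(s_1,\dots,s_{r-1})$ and over the corresponding boxes. Let $\kappa_{t,k}^r$ be the maximum of the remaining terms over this range. Q.E.D.

### Proof of Corollary 1.

Let $z\le\infty$ be the retailer's optimal value. In the $T(J+1)$-dimensional space of $(\boldsymbol\alpha,\boldsymbol\lambda)$, consider the convex set
$$\mathcal B=\Big\{\alpha^t\ge\epsilon,\ \boldsymbol\lambda^t\ge\boldsymbol 0\ \ \forall t,\quad\sum_t\alpha^t<z\Big\}.$$
By Theorem 1 and Step 2 of its proof, no point of $\mathcal B$ satisfies the finitely many inequalities (6) on $\Omega_0$. By Helly's theorem, at most $T(J+1)+1$ of these inequalities already exclude all of $\mathcal B$.

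Let $\Omega'$ consist of the outcomes that appear in them, at most two per inequality. By Step 1, the problem restricted to $\Omega'$ has value at least $z$. It has value at most $z$ because every feasible policy restricts to a feasible policy. Q.E.D.

### Proof of Theorem 2.

Since $\boldsymbol\lambda\ge\boldsymbol 0$ and $a_k,a_{k'}>0$, it is optimal in (9) to take $\boldsymbol\gamma=\boldsymbol G(w,\boldsymbol o)$ and $\boldsymbol\gamma'=\boldsymbol G(w',\boldsymbol o')$. So (9) is equivalent to (6c) for the labels $w,w'$. Its feasible region does not depend on the decisions, and emptiness can be tested in advance by linear programming. If the region is nonempty, the minimum is finite. Linear programming duality then shows that (9) holds exactly when (10) is solvable.

Conditions (6a) and (6b) read
$$\min_\omega(\boldsymbol\lambda^t)^\top\boldsymbol G\ge b_k\alpha^t\qquad(k\notin\mathcal K),$$
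and, for $k\in\mathcal K$,
$$\min_\omega\Big\{\frac{(\boldsymbol\lambda^t)^\top\boldsymbol G}{a_k}-D^t\Big\}\ge\underline\tau^t+\frac{b_k\alpha^t}{a_k}-c(0,t],\qquad\min_\omega\Big\{\frac{(\boldsymbol\lambda^t)^\top\boldsymbol G}{a_k}+D^t\Big\}\ge\frac{b_k\alpha^t}{a_k}-\overline\tau^t.$$
The weights on $\boldsymbol G$ are again nonnegative, so the same dualization applies to each label.

Minimize $\sum_{n,t}\alpha_n^t$ subject to $\boldsymbol c\in\mathcal C$, $\alpha_n^t\ge\epsilon$, $\boldsymbol\lambda_n^t\ge\boldsymbol 0$, and all these blocks for all retailers. There are polynomially many blocks, each of polynomial size and linear in all variables. By Theorem 1, the optimal value is $Z^*$.

The feasible set is a finite union of polyhedra, and the objective is bounded below. A finite optimum is therefore attained, and (7) supplies the policy. Each $L_k^t(w,\cdot)$ is concave and piecewise linear, so evaluating $R^r$ takes one linear program for each $(w,t,k)$. Finally, fixing $\boldsymbol c$ removes all integer variables. Q.E.D.

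### Proof of Theorem 3.

Fix the retailer $n$ and the indices $r,t,t',k,k'$ in (6c). Form a product network whose nodes are pairs of nodes in a common layer and whose arcs are pairs $(e,e')$ of arcs entering a common layer $i$. Give $(e,e')$ the length
$$\ell_{e,e'}=\min\Big\{\frac{(\boldsymbol\lambda^t)^\top\boldsymbol g_e(\boldsymbol o^i)}{a_k}+\frac{(\boldsymbol\lambda^{t'})^\top\boldsymbol g_{e'}(\boldsymbol o'^i)}{a_{k'}}-\mathbf 1_{\{i\le t\}}d_n^i+\mathbf 1_{\{i\le t'\}}d_n'^i\Big\}.$$
The minimum is over $\boldsymbol o^i\in\mathcal O_e$ and $\boldsymbol o'^i\in\mathcal O_{e'}$, with $\boldsymbol o^i=\boldsymbol o'^i$ if $i<r$. Delete the arcs for which this region is empty, and then the nodes not reachable from layer 0. These deletions depend only on the data.

For two given paths $w,w'$, the minimization in (9) separates by period. Its value is the length of the corresponding product path. Thus (6c) holds exactly when every product path from layer 0 to layer $T$ has length at least $\beta$.

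This is equivalent to the existence of node potentials $\pi$ with $\pi=0$ in layer 0, $\pi\ge\beta$ in layer $T$, and
$$\pi_{\text{head}}-\pi_{\text{tail}}\le\ell_{e,e'}\quad\text{on every arc}.$$
For one direction, sum the arc inequalities along a path. For the other, take the shortest distances from layer 0.

Each arc inequality has the form (9), with $\pi_{\text{head}}-\pi_{\text{tail}}$ in place of $\beta$, and becomes a block (10). The number of blocks is at most the square of the number of arcs. Conditions (6a) and (6b) are handled identically on the original network. This gives a formulation of polynomial size, and the rest of the proof of Theorem 2 applies except for the evaluation of $R^r$.

For fixed $(t,k)$, the maximization in (7) is a longest-path problem in the layered network. In a layer $i<r$, keep the arcs whose polytopes contain the observed $\boldsymbol o^i$, and evaluate their contributions at that point. In later layers, maximize each arc's contribution by linear programming. This takes polynomial time. Q.E.D.

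### Proof of Theorem 4.

For $u(x)=\max\{-1,x\}$, constraint (4a) is $\sup_{\mathbb P}\mathbb E_{\mathbb P}[\max\{-\alpha,v\}]\le0$. The violation $v$ is at least minus the half-width of the window. Hence a policy satisfies (4a) for some $\boldsymbol\alpha$ if and only if
$$\mathbb E_{\mathbb P}[v_n^t(x_n^t)]\le0\qquad\forall\,\mathbb P\in\mathcal P,\ n,\ t. \tag{12}$$

*The instance.* The budgets allow all retailers to be visited in periods 1 and 2, and none in period 3. Let $M\ge6$.

In period 1, all means and all $\sigma_n^1$ equal 3. The supports are $d_1^1,d_2^1\in[0,6]$ and $d_3^1\in[2,4]$. Take $\mathcal N_1=\{1,2,3\}$ with $\epsilon_1^1=0$, and $\mathcal N_2=\{2\}$ with $\epsilon_2^1=1/9$.

Later demands are deterministic. Retailer 1 has $d_1^2=5/6$ and $d_1^3=1/6$, and the other retailers have zero demand. The windows of retailer 1 are $[0,6]$, $[0,1/3]$ and $[0,2]$, in this order. All other windows are $[0,6]$.

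Put $\xi=d_2^1-3$ and $\eta=d_3^1-3$. The constraints for $\mathcal N_1$ and $\mathcal N_2$ say that $d_1^1=3-\xi-\eta$ almost surely and that $\mathbb E|\xi|\le1/3$. The individual deviation bounds are implied by the supports.

Let $Y=x_1^1+q_1^2$ be the stock of retailer 1 after its second delivery. For this retailer, (12) in periods 2 and 3 reads
$$\mathbb E|Y-1|\le\tfrac16,\qquad\mathbb E|Y-2|\le1. \tag{13}$$

*A feasible policy.* Deliver 6 units to each of retailers 2 and 3 in period 1, and nothing later. They never violate their windows.

For retailer 1, take $q_1^1=3$ and $q_1^2=(d_1^1-2)^+$. The period-1 violation is $d_1^1-3$, which has mean zero. Moreover, $Y=\max\{3-d_1^1,1\}\in[1,3]$, which gives the second inequality in (13). Since $\eta\le1$, we have almost surely
$$|Y-1|=(\xi+\eta-1)^+\le\xi^+,$$
and $\mathbb E[\xi^+]=\frac12\mathbb E|\xi|\le\frac16$. Hence $Z^*<\infty$.

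*No lifted rule is feasible.* Consider any feasible policy. Since $v_1^1(x)\ge-x$, condition (12) gives $q_1^1\ge3$. Viewing $Y$ as a function of $(\xi,\eta)$ on the plane $d_1^1=3-\xi-\eta$, we obtain $Y\ge\xi+\eta$.

The following two distributions of $(\xi,\eta)$ have mean zero, satisfy $\mathbb E|\xi|=1/3$ and respect the supports. Both therefore belong to $\mathcal P$.

| | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(3,0)$ | $(-1,0)$ | $(0,-1)$ |
|---|---|---|---|---|---|---|
| $\mathbb P_1$ | $1/6$ | $1/6$ | $1/6$ | $0$ | $1/6$ | $1/3$ |
| $\mathbb P_2$ | $14/18$ | $0$ | $0$ | $1/18$ | $3/18$ | $0$ |

Because $Y(1,1)\ge2$, the first inequality in (13) under $\mathbb P_1$ forces $Y(1,1)=2$ and $Y=1$ at the other four atoms of $\mathbb P_1$. The second inequality under $\mathbb P_2$ then reads
$$\tfrac{17}{18}+\tfrac1{18}|Y(3,0)-2|\le1,$$
so $Y(3,0)\le3$.

For $\xi,\eta\ge0$, the three individual absolute deviations are $\xi+\eta$, $\xi$ and $\eta$. The two aggregate deviations are $0$ and $\xi/3$. Under a lifted rule, $Y$ is therefore affine on this region, and
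$$Y(3,0)=Y(0,0)+3\big(Y(1,1)-Y(0,1)\big)=4.$$
This is a contradiction.

After linearizing the maxima, the contradiction is the infeasibility of a finite linear system in $q_1^1$, the six values of $Y$ and auxiliary variables. The window endpoints enter only its right-hand side. It therefore remains infeasible under sufficiently small changes of the windows. Q.E.D.

### Proof of Theorem 5.

We reduce from Partition, which is NP-complete (Karp 1972), using the standard device of maximizing a norm over a slice of a box. Let $p_1,\dots,p_m$ be positive integers with sum $2B$, where $B$ is an integer.

Retailer $n\in[m]$ has period-1 demand $p_n+z_n$, with $|z_n|\le p_n$ and mean $p_n$. Set all $\sigma_n^1=2B$, $\epsilon_1^1=0$ and $M\ge2B$. Then $\mathcal P$ consists of the mean-zero distributions on
$$\mathcal Z=\Big\{\boldsymbol z:\ |z_n|\le p_n\ \ \forall n,\ \ \sum_nz_n=0\Big\}.$$
On $\mathcal Z$ we have $\sum_nz_n^+=\frac12\sum_n|z_n|\le B$. Equality holds exactly when $|z_n|=p_n$ for all $n$, that is, when $\boldsymbol z$ encodes a partition.

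Every vertex of $\mathcal Z$ has at least $m-1$ coordinates at their bounds and is therefore integral. If no partition exists, convexity gives
$$\sum_nz_n^+\le B-1\quad\text{on }\mathcal Z. \tag{14}$$
If a partition $\boldsymbol z^*$ exists, the distribution $\mathbb P^*$ with mass $1/2$ on each of $\pm\boldsymbol z^*$ belongs to $\mathcal P$.

*Part 1.* Give retailer $n\in[m]$ zero demand in period 2, and the windows $[0,2p_n]$ and $[-p_n/2,p_n/2]$. Add one retailer with deterministic demands $0$ and $B+1$, whose window is $[0,0]$ in both periods. Let $C=2B$.

We use criterion (12). In period 1 it requires $q_n^1\ge p_n$ for $n\in[m]$, and the capacity forces equality. These deliveries do satisfy (12), since the violation is then $z_n$. In period 2 the added retailer must receive $B+1$ almost surely. What remains is to satisfy
$$q_n^2\ge0,\qquad\sum_{n\in[m]}q_n^2\le B-1\ \text{ almost surely},\qquad\mathbb E|q_n^2-z_n|\le\frac{p_n}2\quad\forall n\in[m].$$

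If no partition exists, take $q_n^2=z_n^+$ on $\mathcal Z$, and deliver nothing off $\mathcal Z$. The capacity holds by (14), and $\mathbb E|q_n^2-z_n|=\frac12\mathbb E|z_n|\le p_n/2$.

If a partition exists, consider $\mathbb P^*$. The atom with $z_n=-p_n$ already contributes at least $p_n/2$ to $\mathbb E|q_n^2-z_n|$. So $q_n^2=p_n$ at the atom with $z_n=p_n$. At $\boldsymbol z^*$, the deliveries then sum to at least $B$, which is infeasible. Thus $Z^*<\infty$ exactly when no partition exists.

*Part 2.* Let $\Gamma=2B-2$. If no partition exists, the deliveries $q_n^1=p_n$ achieve cost at most $\Gamma$ by (14). Otherwise, any deliveries have $\mathbb E_{\mathbb P^*}|x_n^1|\ge p_n$ for each $n$, so the cost is at least $2B$.

Finally, feasibility of a mixed-integer linear program with a bound on its objective is in NP. An exact formulation constructible in polynomial time would place a coNP-hard problem in NP, which implies NP = coNP. Q.E.D.

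## References

Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2): 351–376.

Bertsekas DP, Rhodes IB (1971) On the minimax reachability of target sets and target tubes. *Automatica* **7**(2): 233–247.

Bertsimas D, Iancu DA, Parrilo PA (2010) Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35**(2): 363–394.

Bertsimas D, Sim M, Zhang M (2019) Adaptive distributionally robust optimization. *Management Science* **65**(2): 604–618.

Chen Z, Sim M, Xiong P (2020) Robust stochastic optimization made easy with RSOME. *Management Science* **66**(8): 3329–3339.

Cui Z, Long DZ, Qi J, Zhang L (2023) The inventory routing problem under uncertainty. *Operations Research* **71**(1): 378–395.

Gao R, Arora R, Huang Y (2024) Data-driven multistage distributionally robust linear optimization with nested distance. arXiv:2407.16346.

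Georghiou A, Tsoukalas A, Wiesemann W (2026) On the optimality of affine decision rules in distributionally robust optimization. *Management Science*, doi:10.1287/mnsc.2023.00053.

Iancu DA, Sharma M, Sviridenko M (2013) Supermodularity and affine policies in dynamic robust optimization. *Operations Research* **61**(4): 941–956.

Isii K (1962) On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics* **14**: 185–197.

Jia M, Schrotenboer AH, Marandi A, Chen F (2026) The distributionally robust cyclic inventory routing problem. arXiv:2605.03785.

Karp RM (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations*, Plenum, 85–103.

Leng J, Long DZ, Ran L, Xie C (2026) Distributionally robust dynamic inventory control: Automatic recovery under martingale demand. arXiv:2611.04961.

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Science* **70**(3): 1394–1409.

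Miller CE, Tucker AW, Zemlin RA (1960) Integer programming formulation of traveling salesman problems. *Journal of the ACM* **7**(4): 326–329.

Murthy K, Padmanabhan D (2026) Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120.

Thomä S, Schiffer M, Wiesemann W (2024) A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295.

Xin L, Goldberg DA (2021) Time (in)consistency of multistage distributionally robust inventory models with moment constraints. *European Journal of Operational Research* **289**(3): 1127–1141.

Xin L, Goldberg DA (2022) Distributionally robust inventory control when demand is a martingale. *Mathematics of Operations Research* **47**(3): 2387–2414.

Zhao S, Lin X, Aliprantis D, Villegas HN, Chen M (2016) Online multi-stage decisions for robust power-grid operations under high renewable uncertainty. *Proceedings of IEEE INFOCOM*.

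Zhen J, den Hertog D, Sim M (2018) Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research* **66**(4): 1086–1100.

Zou Y, Lin X, Aliprantis D, Chen M (2018) Robust multi-stage power grid operations with energy storage. *Proceedings of IEEE INFOCOM*.
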